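\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsthm,amsmath,amsfonts,amssymb}
\usepackage[colorlinks,citecolor=blue,urlcolor=blue]{hyperref}

\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{remark}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\idc}{\mathbf{1}}
\newcommand{\Px}{\mathbb{P}}
\newcommand{\Ex}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\FxM}{\mathbb{F}^{\rm M}}
\newcommand{\FM}{\mathcal{F}^{\rm M}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cZ}{\mathcal{Z}}
\newcommand{\lo}{\underline{\lambda}}
\newcommand{\hi}{\overline{\lambda}}
\newcommand{\eps}{\varepsilon}

\title{Sharp Position Bounds for Risk-Sensitive Credit Portfolios under Physical and Information-Induced Contagion}
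\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We ask how large a position a risk-averse investor can be led to take in one of $n$ defaultable assets. The assets are driven by independent Brownian motions, and their coefficients depend on past defaults and on a hidden Markov chain with countably many states. Drifts are bounded, and volatilities and default intensities are bounded above and away from zero. If the default of a name does not change the other intensities, its optimal portfolio weight stays in an explicit interval that is independent of $n$, the horizon and the hidden chain. When the other names are unrestricted, neither endpoint can be improved. With physical contagion and bounded switching rates, the largest weight is of order $\sqrt n$. With arbitrary switching rates it is $n^{A/2+o(1)}$, where $A>1$ solves $A-1-\ln A=\frac{4}{4+\theta}\ln(\hi/\lo)$, $\theta>0$ is the risk sensitivity and $[\lo,\hi]$ is the permitted range of the intensities. This exponent comes from a Harnack inequality for jump processes whose speed is only measurable in time.
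\end{abstract}

\section{Introduction}\label{sec:intro}

The risk-sensitive investment criterion of Bielecki and Pliska~\cite{BP} and related utility criteria have been studied in many markets with dependent defaults. Jiao, Kharroubi and Pham~\cite{JKP} treat successive defaults by a recursive system of BSDEs; Bo, Liao and Yu~\cite{BLY19} allow an observable regime with countably many states; Sun, Wang and Yan~\cite{SWY} include consumption; Branger, Kraft and Meinerding~\cite{BKM} and Bo and Capponi~\cite{BC} let the investor learn about a hidden state from credit events. Our starting point is the model of Bo, Liao and Yu~\cite{BLY}, in which contagion has two channels. It is \emph{physical} when a default changes the intensities of the survivors, and \emph{information-induced} when a default changes the investor's belief about a hidden regime.

This paper asks whether the two channels can be told apart by the size of the positions they produce. An investor may short a name in order to hedge what its default would do to the rest of the market, and either channel lets one default affect all $n$ assets. How large can this position be, when the coefficients stay in a fixed range?

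Existing results leave this open. In \cite{BLY}, the optimal strategy is estimated by the Brownian component of a quadratic BSDE, for which a BMO bound is obtained. The effect of contagion on positions is explored in \cite{BC,SWY} by numerical examples with two names. The closest large-market result we know is that of Duarte et al.~\cite{DPRS}, who show that contagion spreads vanish in a large equilibrium economy with incomplete information. It concerns prices, and we are not aware of a result that determines the worst-case growth of optimal positions in $n$.

Our contribution has two parts. Throughout, the risk sensitivity $\theta$ is positive, the volatility matrix is diagonal, and the coefficients obey the bounds ({\bf H}) of Section~\ref{sec:model}.
\begin{itemize}
\item[(i)] \emph{Information-induced contagion produces bounded positions.} Suppose that the default of name $i$ does not alter the other intensities. Theorem~\ref{thm:interval} confines its optimal weight to an explicit interval determined by $\theta$ and the range of its own coefficients. The size of the market, the horizon, the hidden chain and the contagion among the other names play no role. Both endpoints are approached in two-name markets, if the coefficients of the second name may be chosen freely.

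\item[(ii)] \emph{Physical contagion produces polynomially large positions, and fast regime switching raises the exponent.} If the switching rates are bounded uniformly in $n$, the largest optimal weight is of order $\sqrt n$. Without that restriction it is
\begin{equation}\label{eq:main}
n^{A/2+o(1)},\qquad\text{where } A>1 \text{ solves }\quad A-1-\ln A=\frac{4}{4+\theta}\,\ln\frac{\hi}{\lo}.
\end{equation}
See Theorems~\ref{thm:upper} and~\ref{thm:lower}. The exponent $A/2$ exceeds one as soon as $\hi/\lo>(e/2)^{1+\theta/4}$, so a single short position can grow faster than the number of assets. For $\theta=2$ and $\hi=2\lo$ it is about $1.15$.
\end{itemize}

For (ii), we show that a power of the value function, evaluated along the deterministic flow of the prior, satisfies a two-sided \emph{linear} differential inequality on $\{0,1\}^n$. The infinite-dimensional filter does not appear in it. A Harnack inequality then gives the upper bound. The lower bound comes from a default cascade whose $j$th step is accelerated until a deadline proportional to a power of $j$.

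Several of our tools have precedents. We use convex duality in the manner of Kramkov and Schachermayer~\cite{KS}. Tilting a posterior by continuation values is an idea found in Hansen and Sargent~\cite{HS}; see also Rieder and B\"auerle~\cite{RB} for the Bayesian portfolio problem. The examples in (i) embed a horse race in the market, following Kelly~\cite{Kelly} and the power-utility analysis of Bleuler, Lapidoth and Pfister~\cite{BLP}. An equation of the form \eqref{eq:main}, with power-law extremals, also occurs in sharp estimates for $A_\infty$ weights; see Vasyunin~\cite{Vas} and Beznosova and Reznikov~\cite{BR}. We use no result from that theory.

Section~\ref{sec:model} sets up the market, and Section~\ref{sec:strategy} describes the optimal strategy. Section~\ref{sec:info} proves (i). Sections~\ref{sec:upper} and~\ref{sec:lower} prove the upper and lower bounds in (ii). Appendix~\ref{app} contains the proofs of the auxiliary results.

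\section{The model}\label{sec:model}

Fix a horizon $T>0$, an interest rate $r$ and a risk sensitivity $\theta>0$. We write
\[
a:=\theta/2,\qquad \gamma:=1+a,\qquad \alpha:=1/\gamma,\qquad \beta:=1+a/2,
\]
so that $a\alpha=1-\alpha$ and $\gamma+1=2\beta$. As in \cite{BLY}, a \emph{market} has three ingredients.
\begin{itemize}
\item \emph{Hidden regime.} $I$ is a non-explosive Markov chain on a finite or countable set $S_I$, with generator $(q_{kl})$ and semigroup $(P_h)$. We put $\bar q:=\sup_k|q_{kk}|\in[0,\infty]$.
\item \emph{Defaults.} The indicator process $H$ takes values in $\{0,1\}^n$. In state $z$ the surviving names form the set $\cN(z):=\{j:z_j=0\}$. A surviving name $j$ defaults with intensity $\lambda_j(I,H)$, at a time $\tau_j$, and this moves $z$ to the state $z^j$ whose $j$th entry is $1$. No two of $I,H_1,\dots,H_n$ jump together.
\item \emph{Prices.} Until its default, asset $j$ has return $(\mu_j(I)+\lambda_j(I,H))dt+\sigma_jdW_j-dH_j$. Here $W$ is a standard $n$-dimensional Brownian motion independent of $(I,H)$. We call $b_j:=\mu_j+\lambda_j-r$ the pre-default excess drift.
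\end{itemize}
We impose the following assumption.
\begin{itemize}
\item[({\bf H})] There are positive constants $\lo<\hi$, $\underline\sigma\le\overline\sigma$ and $\overline\mu$ such that $\lo\le\lambda_j\le\hi$, $\underline\sigma\le\sigma_j\le\overline\sigma$ and $|\mu_j-r|\le\overline\mu$ for all $j$.
\end{itemize}
Every market with finitely many regimes and positive intensities and volatilities satisfies ({\bf H}) for some constants. Unless stated otherwise, $c$ and $C$ denote positive numbers that depend only on $\theta$ and the constants in ({\bf H}).

As a tool we also use \emph{time-dependent markets}. In these, $\mu_j$ and $\lambda_j$ may in addition be right-continuous step functions of time, with finitely many break points in all. Every market is in particular a time-dependent market.

It is convenient to build the model, started at time $t$ in default state $z$, from a reference measure $\Px^*$. Under $\Px^*$, the chain $I$, a Brownian motion $B$ with $B(t)=0$, and the unit exponential variables $\tau_j-t$, $j\in\cN(z)$, are independent. For bounded predictable $b$ and $\lambda$, with $\lambda$ bounded away from zero, set
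\[
\cL^j_s(b,\lambda):=\exp\Big\{\int_t^{s\wedge\tau_j}\frac{b}{\sigma_j}\,dB_j-\int_t^{s\wedge\tau_j}\Big(\frac{b^2}{2\sigma_j^2}+\lambda-1\Big)du+\int_{(t,s]}\ln\lambda\,dH_j\Big\}.
\]
By Girsanov's theorem, the market is obtained from $\Px^*$ through the density $L_T$, where $L:=\prod_{j\in\cN(z)}\cL^j(b_j,\lambda_j)$. The investor's filtration $\FxM$ is generated by $H$ and the stopped processes $B_j^\tau:=B_j(\cdot\wedge\tau_j)$.

A \emph{strategy} is an $\FxM$-predictable process $\pi$ with values in $(-\infty,1)^n$ and square-integrable paths, such that $\pi_j=0$ after the default of $j$. Its discounted wealth solves
\[
dX(s)=X(s-)\sum_{j}\pi_j(s)\big(\sigma_j\,dB_j^\tau(s)-dH_j(s)\big),\qquad X(t)=1 .
\]
A \emph{prior} is a nonzero finite measure $p$ on $S_I$, with total mass $|p|$. Let $\Ex^I_p$ denote integration over $I$ alone, started from $p$, and put $\bar L:=\Ex^I_p[L_T]$. The value function is
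\begin{equation}\label{eq:V}
V(t,p,z):=\inf_\pi\Ex^*\big[\bar L\,X(T)^{-a}\big]=\inf_\pi\sum_{k\in S_I}p_kJ_k(\pi),
\end{equation}
where $J_k(\pi)$ is the expectation of $X(T)^{-a}$ in the market with $I(t)=k$. For $|p|=1$, this is the problem of maximizing $-\frac2\theta\ln\Ex[\exp(-\frac\theta2\ln X(T))]$. The function $V$ is increasing and positively homogeneous in $p$.

\section{Duality and the optimal strategy}\label{sec:strategy}

This section expresses the optimal position through the value function. All statements apply to time-dependent markets satisfying ({\bf H}).

Let $\ell$ be $\FxM$-predictable with values in a compact subset of $(0,\infty)^n$. The density $Y^\ell:=\prod_j\cL^j(\ell_j,\ell_j)$ is risk neutral, so $XY^\ell$ is a nonnegative local $\Px^*$-martingale for every strategy. For a name with volatility $\sigma$, define
\[
N(\lambda,\ell):=\lambda^\alpha\ell^{1-\alpha},\qquad D(b,\lambda,\ell):=\alpha\lambda+(1-\alpha)\ell+\frac{\alpha(1-\alpha)}{2\sigma^2}(b-\ell)^2 .
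\]
Then $N\le D$, and comparing exponents gives
\begin{equation}\label{eq:hell}
\cL_T^j(b,\lambda)^\alpha\,\cL_T^j(\ell,\ell)^{1-\alpha}=\cL_T^j\big(\alpha b+(1-\alpha)\ell,\,N\big)\exp\Big\{-\int_t^{T\wedge\tau_j}(D-N)\,ds\Big\}.
\end{equation}

\begin{lemma}\label{lem:dual}
For every $\ell$ as above,
\begin{equation}\label{eq:dual}
V(t,p,z)^\alpha\ge\Ex^*\big[\bar L^\alpha(Y_T^\ell)^{1-\alpha}\big].
\end{equation}
Moreover $e^{-Cn}|p|\le V(t,p,z)\le|p|$, whatever the horizon.
\end{lemma}

\begin{proof}
We have $\bar L^\alpha(Y^\ell_T)^{1-\alpha}=(\bar LX(T)^{-a})^\alpha(X(T)Y^\ell_T)^{1-\alpha}$, so H\"older's inequality gives \eqref{eq:dual}. The strategy $\pi=0$ shows that $V\le|p|$.

For the lower bound let $|p|=1$ and $\ell_j\equiv1$. Since $\bar L^\alpha\ge\Ex^I_p[L_T^\alpha]$, \eqref{eq:hell} gives $V^\alpha\ge\tilde\Ex[\exp\{-C\sum_j(T\wedge\tau_j-t)\}]$, under a measure for which all default intensities are at least $\lo^\alpha$. Hence $\tilde\Ex[T\wedge\tau_j-t]\le\lo^{-\alpha}$, and Jensen's inequality concludes the proof.
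\end{proof}

For $b\in\R$ and $\kappa>0$, put
\[
F(b,\kappa):=\min_{x<1}\Big\{\frac{a\gamma}{2}\sigma^2x^2-abx+\kappa(1-x)^{-a}\Big\}.
\]
The minimizer $\Psi(b,\kappa)$ is the unique root $x<1$ of
\begin{equation}\label{eq:Psi}
b=\gamma\sigma^2x+\kappa(1-x)^{-\gamma}.
\end{equation}
It is smooth, increasing in $b$ and decreasing in $\kappa$. We write $F_j$ and $\Psi_j$ when $\sigma=\sigma_j$. Finally, let $p_s:=(\Ex_p^I[L_s\idc_{\{I(s)=k\}}])_{k\in S_I}$ be the unnormalized filter.

Existence and uniqueness of an optimal strategy were established in \cite[Section 6]{BLY}. We need the following more explicit description, which is proved in Appendix~\ref{app}.

\begin{proposition}\label{prop:opt}
The function $V$ is continuous in $(t,p)$, for the $\ell^1$-norm on priors. Problem \eqref{eq:V} has a unique optimal strategy $\pi^*$. It takes values in a compact subset of $(-\infty,1)^n$ that depends only on $n$, $\theta$ and the constants in {\rm({\bf H})}. Define the probability $\hat p_k:=p_kJ_k(\pi^*)/V(t,p,z)$ and, for $j\in\cN(z)$,
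\begin{equation}\label{eq:feedback}
\hat b_j:=\hat p\big(b_j(t,\cdot,z)\big),\qquad \kappa_j:=\frac{V(t,\lambda_j(t,\cdot,z)p,z^j)}{V(t,p,z)},\qquad \Pi_j(t,p,z):=\Psi_j(\hat b_j,\kappa_j).
\end{equation}
\begin{itemize}
\item[(a)] For every function $f>0$ on $S_I$ such that $fp$ is finite,
\begin{equation}\label{eq:sand}
\hat p(f^\alpha)^\gamma\le\frac{V(t,fp,z)}{V(t,p,z)}\le\hat p(f).
\end{equation}
\item[(b)] While $j$ is alive, $\pi_j^*(s)=\Pi_j(s,p_{s-},H(s-))$.
\item[(c)] Equality holds in \eqref{eq:dual} for some $\ell$.
\item[(d)] Let $G_s:=V(s,p_s,H(s))$. Then $G_s+\int_t^sG_u\sum_{j\in\cN(H(u))}\{F_j(\hat b_j,\kappa_j)-\kappa_j\}\,du$ is a $\Px^*$-martingale, where $\hat b_j$ and $\kappa_j$ are evaluated at $(u,p_u,H(u))$.
\end{itemize}
\end{proposition}

By the inequalities of Jensen and Hoeffding, \eqref{eq:sand} implies that, for bounded $f$,
\begin{equation}\label{eq:logsand}
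0\le\ln\frac{V(t,e^fp,z)}{V(t,p,z)}-\hat p(f)\le\frac12\|f\|_\infty^2 .
\end{equation}
Applying this to small multiples of $f$ shows that pointwise convergence of value functions forces convergence of $\hat p(f)$. In particular $\hat p(f)$ is continuous in $(t,p)$. In a market, therefore, $\Pi$ is continuous, and each value $\Pi_j(t,p,z)$ with $t<T$ lies in the essential range of the corresponding optimal strategy. We may thus state our results for $\Pi$.

The next lemma, also proved in the appendix, turns time-dependent examples into markets by adding a clock to the regime.

\begin{lemma}\label{lem:clock}
Consider a time-dependent market with finite $S_I$, and fix $(p,z)$. Then $\Pi(0,p,z)$ is a limit of initial optimal positions in markets with finitely many regimes. In each regime of these markets, the coefficients are those of the given market at some time and in some regime.
\end{lemma}

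\section{Names without physical contagion}\label{sec:info}

We first determine the extreme positions in a name whose default affects the rest of the market only through learning.

\begin{definition}
Name $i$ is \emph{non-contagious} if $\lambda_j$ does not depend on $z_i$ for any $j\ne i$. Its own intensity may depend on all other defaults.
\end{definition}

Fix a volatility $\sigma>0$ and a nonempty compact set $K\subset\R\times(0,\infty)$ of values of $(b,\lambda)$. Define
\begin{equation}\label{eq:w}
w:=\max_{\ell>0}\ \min_{(b,\lambda)\in K}\frac{N(\lambda,\ell)}{D(b,\lambda,\ell)}\in(0,1].
\end{equation}
The maximum exists because the inner minimum is continuous and tends to zero as $\ell\to0$ and as $\ell\to\infty$. The number $w$ limits what the name can be worth to the investor, both as an asset and as a signal.

\begin{lemma}\label{lem:worth}
In a time-dependent market satisfying {\rm({\bf H})}, let $i\in\cN(z)$ be non-contagious, with $\sigma_i=\sigma$ and $(b_i,\lambda_i)\in K$. There is $C_K$, depending only on $K$, $\sigma$ and $\theta$, such that
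\[
\max\{w^\gamma,e^{-C_K(T-t)}\}\,V(t,p,z^i)\le V(t,p,z)\le V(t,p,z^i).
\]
\end{lemma}

\begin{proof}
Write $L_T=L^\circ L^i$ with $L^i:=\cL_T^i(b_i,\lambda_i)$. Let $\mathcal G$ be generated by $I$ and $(B_j,\tau_j)_{j\ne i}$. As $i$ is non-contagious, $L^\circ$ is $\mathcal G$-measurable and is the density of the market started from $z^i$. Since $\Ex^*[L^i|\mathcal G]=1$, a strategy for that market has the same cost when used from $z$. This gives the upper bound.

Let $\ell$ be the maximizer in \eqref{eq:w} and $Y^i:=\cL_T^i(\ell,\ell)$. Given $\mathcal G$, the pre-default coefficients of name $i$ follow a deterministic path in $K$. By \eqref{eq:hell},
\[
\Ex^*\big[(L^i)^\alpha(Y^i)^{1-\alpha}\,\big|\,\mathcal G\big]=\int_t^TN_s\,e^{-\int_t^sD_udu}\,ds+e^{-\int_t^TD_udu}.
\]
As $N_s\ge wD_s$, this is at least $w':=\max\{w,e^{-(T-t)\max_KD}\}$.

Let $Y^\circ$ be the terminal density given by Proposition~\ref{prop:opt}(c) at $(t,p,z^i)$, and let $\bar L^\circ:=\Ex_p^I[L^\circ]$. Jensen's inequality gives $\bar L^\alpha\ge(\bar L^\circ)^{\alpha-1}\Ex^I_p[L^\circ(L^i)^\alpha]$. We use the density $Y^\circ Y^i$ in \eqref{eq:dual} and condition on $\mathcal G$ to obtain
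\[
V(t,p,z)^\alpha\ge w'\,\Ex^*\big[(\bar L^\circ)^\alpha(Y^\circ)^{1-\alpha}\big]=w'\,V(t,p,z^i)^\alpha.\qedhere
\]
\end{proof}

\begin{remark}
The ratio $N/D$ is the Hellinger integral of order $\alpha$ between the laws of the whole life of a name under the constant coefficients $(b,\lambda)$ and $(\ell,\ell)$. Thus $(\alpha-1)^{-1}\ln w$ is a R\'enyi radius (see \cite{Nak}) whose center is required to be risk neutral. By Lemma~\ref{lem:worth}, it bounds the gain in the risk-sensitive criterion from adding the name to any market.
\end{remark}

For sharpness we need a second asset that lets the investor bet on the regime. It is constructed in Appendix~\ref{app}.

\begin{lemma}\label{lem:race}
Let $I$ be constant in time with finitely many states, and let $\eps>0$ and $0\le T_0<T$. There are a time-dependent market with one name, numbers $d_k>0$, and deterministic strategies $\pi^{(k)}$ (held until default) that vanish before $T_0$, such that for all $k$ and $p$,
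\[
J_k(\pi^{(k)})\le(1+\eps)d_k,\qquad V(0,p,0)\ge(1-\eps)\Big(\sum_k(d_kp_k)^\alpha\Big)^\gamma .
\]
\end{lemma}

We can now state the main result of this section. With $\nu$ ranging over probability measures on $K$, put
\begin{equation}\label{eq:ends}
\underline\pi:=\min_{(b,\lambda)\in K}\Psi(b,w^{-\gamma}\lambda),\qquad \overline\pi:=\max_\nu\Psi\big(\nu(b),\nu(\lambda^\alpha)^\gamma\big).
\end{equation}

\begin{theorem}\label{thm:interval}
In any market satisfying {\rm({\bf H})} for some constants, let $i$ be a non-contagious name with $\sigma_i=\sigma$ and $(b_i,\lambda_i)\in K$. Then, whenever $z_i=0$,
\[
-\infty<\underline\pi\le\Pi_i(t,p,z)\le\overline\pi<1 .
\]
The infimum and supremum of $\Pi_i$ over all such markets, horizons and priors are $\underline\pi$ and $\overline\pi$. This remains true among markets with two names, finitely many regimes and no physical contagion.
\end{theorem}

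\begin{proof}
\emph{The bounds.} By Lemma~\ref{lem:worth} applied to $\lambda_ip$, and by \eqref{eq:sand},
\[
\hat p(\lambda_i^\alpha)^\gamma\le\kappa_i\le w^{-\gamma}\hat p(\lambda_i).
\]
The first inequality gives $\Pi_i\le\overline\pi$. By \eqref{eq:Psi}, every $(b,\lambda)\in K$ satisfies $b\ge\gamma\sigma^2\underline\pi+w^{-\gamma}\lambda(1-\underline\pi)^{-\gamma}$. Averaging under $\hat p$ and using the second inequality gives $\Pi_i\ge\underline\pi$.

For sharpness, Lemma~\ref{lem:clock} allows us to use time-dependent markets. In both examples below the regime is constant, $i=1$, name $2$ is that of Lemma~\ref{lem:race}, and $z=(0,0)$. At time $T_0$ the investor may divide her wealth among the strategies $\pi^{(k)}$ in proportions $y_k$. In regime $k$, this multiplies the cost by at most $(1+\eps)d_ky_k^{-a}$.

\emph{Sharpness of $\overline\pi$.} By Carath\'eodory's theorem, some maximizer $\nu$ in \eqref{eq:ends} has finite support. Take its atoms as regimes, each giving name $1$ the corresponding coefficients. Let $T_0=0$, $T=\eps$ and $p_k=\nu_k^\gamma/d_k$. For $f>0$, the choice $y_k\propto\nu_kf_k^\alpha$ and Lemma~\ref{lem:race} show that
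\[
1-\eps\le V(0,fp,z^1)/\nu(f^\alpha)^\gamma\le1+\eps .
\]
By Lemma~\ref{lem:worth}, $V(0,fp,z)$ also tends to $\nu(f^\alpha)^\gamma$ as $\eps\to0$. Hence $\kappa_1\to\nu(\lambda^\alpha)^\gamma$, and \eqref{eq:logsand} gives $\hat b_1\to\nu(b)$. Thus $\Pi_1\to\overline\pi$.

\emph{Sharpness of $\underline\pi$.} The concave function $\ell\mapsto\min_K(N-wD)$ attains its maximum $0$ at the maximizer $\ell$ of \eqref{eq:w}. Its one-sided derivatives there are the extreme values of $\partial_\ell(N-wD)$ over the minimizing points of $K$. So there is a probability $\nu$ on at most two points of $K$ with $\nu(N-wD)=0$ and $\nu(\partial_\ell(N-wD))=0$. With $x:=(\nu(b)-\ell)/(\gamma\sigma^2)$, these equations become
\begin{equation}\label{eq:saddle}
\nu(\lambda^\alpha)=w\ell^\alpha(1-x),\qquad \nu(D)=\ell(1-x).
\end{equation}
In particular $x<1$.

Let $(b_0,\lambda_0)$ attain the minimum in \eqref{eq:ends}. Divide $[0,T_0)$ into blocks $0,1,\dots,M$ of equal length $h$. A regime is a word $k=(\xi_1,\dots,\xi_M)$ of atoms of $\nu$. In regime $k$, name $1$ has coefficients $\xi_m$ on block $m\ge1$, and $(b_0,\lambda_0)$ at all other times. Put $T=T_0+1$, $\nu_k:=\prod_m\nu(\{\xi_m\})$ and $p_k:=\nu_k^\gamma/d_k$. Then $V(0,p,z^1)\ge1-\eps$, and
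\begin{equation}\label{eq:Pi1}
\Pi_1(0,p,z)=\Psi\big(b_0,\ \lambda_0V(0,p,z^1)/V(0,p,z)\big).
\end{equation}

Let $L^{(k)}$ be the value of $\cL^1_{T_0}(b_1,\lambda_1)$ in regime $k$, which is $\FM_{T_0}$-measurable, and let $\Sigma:=\sum_k\nu_k(L^{(k)})^\alpha$. Hold the weight $x$ in name $1$ until $T_0$, and then divide the wealth in proportions $y_k=\nu_k(L^{(k)})^\alpha/\Sigma$. Since $\nu_k^\gamma L^{(k)}=(y_k\Sigma)^\gamma$, this gives
\[
V(0,p,z)\le(1+\eps)\,\Ex^*\Big[X(T_0)^{-a}\sum_k\nu_k^\gamma L^{(k)}y_k^{-a}\Big]=(1+\eps)\,\Ex^*\big[X(T_0)^{-a}\Sigma^\gamma\big].
\]

The variable $X(T_0)^{-a}\Sigma^\gamma$ is a product over blocks. Consider a block $m\ge1$ that name $1$ enters alive, and let $\xi$ be the increment of $B_1$ over it. If the name survives, which has probability $e^{-h}$, the logarithm of the block's factor is
\[
\Big(\frac{\nu(b)}\sigma-a\sigma x\Big)\xi+\frac{\alpha\,{\rm Var}_\nu(b)}{2\sigma^2}\xi^2+\Big(1-\nu(\lambda)-\frac{\nu(b^2)}{2\sigma^2}+\frac{a\sigma^2x^2}2\Big)h+O(|\xi|^3+h^{3/2}).
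\]
This logarithm is also $O(|\xi|+h)$. The expectation of the factor on the survival event is therefore $1-\vartheta h+o(h)$, where, by \eqref{eq:saddle},
\[
\vartheta=\nu(\lambda)+\frac{1-\alpha}{2\sigma^2}{\rm Var}_\nu(b)+a\nu(b)x-\frac{a\gamma}2\sigma^2x^2=\gamma\nu(D)-a\ell(1-x)=\ell(1-x)>0 .
\]
Its expectation on the default event is $h(1-x)^{-a}\nu(\lambda^\alpha)^\gamma+o(h)=w^\gamma\vartheta h+o(h)$. For block $0$ the two expectations are $1+O(h)$ and $O(h)$. Summing over the block in which default occurs, we get
\[
\lim_{M\to\infty}\Ex^*\big[X(T_0)^{-a}\Sigma^\gamma\big]=w^\gamma(1-e^{-\vartheta T_0})+e^{-\vartheta T_0}.
\]
Choose $T_0$ large, then $M$ large, and $\eps$ small. The ratio of values in \eqref{eq:Pi1}, which is at most $w^{-\gamma}$, comes arbitrarily close to $w^{-\gamma}$. Hence $\Pi_1$ comes arbitrarily close to $\underline\pi$.
\end{proof}

\section{Upper bounds under physical contagion}\label{sec:upper}

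We now allow arbitrary dependence of the intensities on the default state. For $\rho>1$, let $A(\rho)$ be the root in $(1,\infty)$ of $A-1-\ln A=\ln\rho$. We set
\[
\varrho:=(\hi/\lo)^{1/\beta},\qquad A:=A(\varrho),
\]
which agrees with \eqref{eq:main}.

\subsection{Reduction to a differential inequality}

For large $\kappa$, the Hamiltonian $F_j$ is nearly a power. Let $c_j:=\min_{y>0}\{\frac{a\gamma}2\sigma_j^2y^2+y^{-a}\}$.

\begin{lemma}\label{lem:F}
For $|b|\le\overline\mu+\hi$, $\kappa>0$ and $\eps\in(0,1]$,
\begin{gather}
e^{-\eps}c_j\kappa^{1/\beta}-C/\eps\le F_j(b,\kappa)\le e^{\eps}c_j\kappa^{1/\beta}+C/\eps,\label{eq:F}\\
c\,\kappa^{1/(2\beta)}-C\le-\Psi_j(b,\kappa)\le C\big(1+\kappa^{1/(2\beta)}\big).\label{eq:Psibound}
\end{gather}
\end{lemma}

\begin{proof}
With $y=1-x$, the expression minimized in $F_j$ is $\frac{a\gamma}2\sigma_j^2y^2+\kappa y^{-a}+O(1+y)$. By Young's inequality it lies between the two quantities $e^{\pm\eps}(\frac{a\gamma}2\sigma_j^2y^2+\kappa y^{-a})\pm C/\eps$. Rescaling $y$ by $\kappa^{1/(2\beta)}$ gives \eqref{eq:F}. By \eqref{eq:Psi}, the optimal $y$ satisfies $\kappa=y^\gamma(\gamma\sigma_j^2y+b-\gamma\sigma_j^2)$. This gives \eqref{eq:Psibound}, because $\gamma+1=2\beta$.
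\end{proof}

The next lemma removes the filter. Along the deterministic flow of the prior, all its fluctuations between defaults contribute at most $Cn$.

\begin{lemma}\label{lem:ode}
In a time-dependent market satisfying {\rm({\bf H})}, fix $(t,p)$ and let $u(s,z):=V(s,pP_{s-t},z)$. Put $\Phi:=\sum_{j\in\cN(z)}F_j(\hat b_j,\kappa_j)$, evaluated at $(s,pP_{s-t},z)$. For each $s\in[t,T)$, all limit points of
\[
h^{-1}\ln\big(u(s,z)/u(s+h,z)\big),\qquad h\downarrow0,
\]
lie in $[\Phi-Cn,\Phi]$. If there is only one regime, the limit is $\Phi-\sum_{j\in\cN(z)}\lambda_j(s,z)$. The function $\ln u(\cdot,z)$ is Lipschitz.
\end{lemma}

\begin{proof}
By the semigroup property we may take $s=t$. Write $u(\cdot)$ for $u(\cdot,z)$, and let $\Omega_h$ be the event that no default occurs in $(t,t+h]$. The integrand in Proposition~\ref{prop:opt}(d) is right-continuous at $t$ and uniformly integrable. Hence
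\[
u(t)=\Ex^*[G_{t+h}]+h\,u(t)\Big(\Phi-\sum_j\kappa_j\Big)+o(h).
\]
Name $j$ alone defaults with probability $h+o(h)$, and its default multiplies the filter by $\lambda_j$. By continuity of $V$, we get $\Ex^*[G_{t+h};\Omega_h^c]=h\,u(t)\sum_j\kappa_j+o(h)$. Therefore
\begin{equation}\label{eq:nodef}
\Ex^*[G_{t+h};\Omega_h]=u(t)\big(1-h\Phi+o(h)\big).
\end{equation}

Next write $p_{t+h}=f\cdot pP_h$, where $f(k)$ is the average of $L_{t+h}$ over the paths of $I$ that end in $k$. For each fixed path of $I$, direct computation gives $\Ex^*[L_{t+h};\Omega_h]\le1$ and $\Ex^*[L_{t+h}^\alpha;\Omega_h]\ge e^{-Cnh}$. By Jensen's inequality, the same two bounds hold with $f(k)$ in place of $L_{t+h}$. Apply \eqref{eq:sand} at the deterministic point $(t+h,pP_h,z)$, take expectations, and use Jensen's inequality for the power $\gamma$. This yields
\[
e^{-\gamma Cnh}\le\Ex^*[G_{t+h};\Omega_h]/u(t+h)\le1 .
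\]
With one regime, the ratio equals $\Ex^*[L_{t+h};\Omega_h]=\exp(-h\sum_j\lambda_j)$ for small $h$. Comparing with \eqref{eq:nodef} proves the claims on the limit points. Finally, $\Phi$ is bounded by Lemma~\ref{lem:dual}, and a continuous function with bounded right Dini derivatives is Lipschitz.
\end{proof}

\subsection{A Harnack inequality}

The following estimate does not involve the market. It is the source of the exponent $A$.

\begin{proposition}\label{prop:harnack}
Let $\rho>1$ and $\Theta\ge1$. Let $\cM$ be a nonnegative matrix on a finite set $E$, with row sums at most $\Theta$. Suppose that $U:[0,1]\to(0,\infty)^E$ is absolutely continuous and
\[
\cM U\le-U'\le\rho\,\cM U\quad\text{a.e.},\qquad \max_EU(1)\le e^\Theta\min_EU(1).
\]
Then $\cM U(0)\le(13\rho\Theta)^{A(\rho)}\,U(0)$.
\end{proposition}

\begin{proof}
In this proof write $A$ for $A(\rho)$. We have $-U'(s,z)=\omega(s,z)\,\cM U(s,z)$ for a measurable $\omega$ with values in $[1,\rho]$. Iterating the integral form of this equation gives
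\[
U(s,z_1)=\sum_{k\ge0}\ \sum_{z_2,\dots,z_{k+1}}U(1,z_{k+1})\int_{s<t_1<\dots<t_k<1}\ \prod_{m=1}^k\omega(t_m,z_m)\cM(z_m,z_{m+1})\,dt_m .
\]
After division by $U(0,z_1)$, the series at $s=0$ defines a probability ${\sf P}$ on the tuples $(k,(z_m),(t_m))$. We set $t_{k+1}:=1$. Then $U(s,z_1)=U(0,z_1){\sf P}(t_1>s)$ for $s<1$, so
\begin{equation}\label{eq:first}
\int_0^1U(s,z_1)\,ds=U(0,z_1)\,{\sf E}[t_1].
\end{equation}
We shall bound ${\sf E}[t_1]$ from below.

For $m\le k$, let $\Gamma_m:=\sum_{l\le m}\ln(t_{m+1}/t_l)$. Condition on $k$, on the states and on $t_{m+1},\dots,t_{k+1}$. The law of $(t_1,\dots,t_m)$ then has density at most $\rho^m$ with respect to that of an ordered uniform sample from $(0,t_{m+1})$. For such a sample, $\Gamma_m$ is a sum of $m$ independent unit exponentials. Hence
\[
{\sf E}\big[e^{(1-1/A)\Gamma_m}\,\big|\,k\big]\le(\rho A)^m=e^{(A-1)m},
\]
and Jensen's inequality gives ${\sf E}[\Gamma_m|k]\le Am$.

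Since $\Gamma_m-\Gamma_{m-1}=m\ln(t_{m+1}/t_m)$, summation by parts gives, for $k\ge1$,
\[
\ln\frac1{t_1}=\frac{\Gamma_k}k+\sum_{m=1}^{k-1}\frac{\Gamma_m}{m(m+1)} .
\]
Thus ${\sf E}[\ln(1/t_1)|k]\le A\sum_{m\le k}m^{-1}\le A\ln(e(k+1))$, which also holds for $k=0$. Two further applications of Jensen's inequality give ${\sf E}[t_1]\ge(e(1+{\sf E}k))^{-A}$.

As $U(0,z_1)\ge U(1,z_1)$, the series shows that ${\sf E}[e^k]\le e^{\Theta}e^{e\rho\Theta}$. So ${\sf E}k\le(1+e\rho)\Theta$, and therefore ${\sf E}[t_1]\ge(13\rho\Theta)^{-A}$. By \eqref{eq:first},
\[
U(0)\ge\int_0^1\cM U(s)\,ds\ge(13\rho\Theta)^{-A}\,\cM U(0).\qedhere
\]
\end{proof}

\subsection{Bounds on the optimal portfolio}

Combining the last two results bounds the Euclidean norm of the whole portfolio.

\begin{theorem}\label{thm:upper}
In every market with $n\ge2$ names that satisfies {\rm({\bf H})}, and for every horizon and every $(t,p,z)$ with $t<T$,
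\[
\sum_{j\in\cN(z)}\Pi_j(t,p,z)^2\le C\min\big\{n+\bar q,\ (n\ln n)^A\big\}.
\]
\end{theorem}

\begin{proof}
We may assume that $t=0$ and $|p|=1$. By \eqref{eq:Psibound} and $\Pi_j<1$, it suffices to prove the bound for $\sum_j\kappa_j^{1/\beta}$. Let $u$ be as in Lemma~\ref{lem:ode}.

The coefficients do not depend on time and the investor may stop trading early, so $V$ is nondecreasing in $t$. Also $pP_h\ge e^{-\bar qh}p$. Hence $u(h,z)\ge e^{-\bar qh}u(0,z)$, and Lemma~\ref{lem:ode} gives $\Phi\le Cn+\bar q$. The first bound follows from \eqref{eq:F} with $\eps=1$.

For the second bound put $U:=u^{1/\beta}$, and extend it by $U:=1$ after time $T$. Monotonicity and homogeneity of $V$ give
\begin{equation}\label{eq:kappaU}
\lo^{1/\beta}\,\frac{U(s,z^j)}{U(s,z)}\le\kappa_j^{1/\beta}\le\varrho\,\lo^{1/\beta}\,\frac{U(s,z^j)}{U(s,z)} .
\end{equation}
Let $\eps:=1/(2\ln n)$ and $\cM_0U(z):=e^{-\eps}\beta^{-1}\lo^{1/\beta}\sum_{j\in\cN(z)}c_jU(z^j)$. By Lemma~\ref{lem:ode}, \eqref{eq:F} and \eqref{eq:kappaU},
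\[
\cM_0U-\Theta_0U\le-U'\le\varrho e^{2\eps}\cM_0U+\Theta_0U\quad\text{a.e.},\qquad\Theta_0:=Cn/\eps .
\]
For $C$ large enough this also holds after time $T$. To absorb the zero-order terms, set
\[
\tilde U(s):=\exp\Big\{-\frac{\varrho+1}{\varrho-1}\Theta_0s\Big\}U(s),\qquad \cM:=\cM_0+\frac{2\Theta_0}{\varrho-1}\,{\rm Id}.
\]
Then $\cM\tilde U\le-\tilde U'\le\varrho e^{2\eps}\cM\tilde U$. In view of Lemma~\ref{lem:dual}, Proposition~\ref{prop:harnack} applies with $\Theta=Cn/\eps$. Together with \eqref{eq:kappaU} it gives
\[
\sum_j\kappa_j^{1/\beta}\le C(Cn\ln n)^{A(\varrho e^{2\eps})}.
\]
Since $A(\varrho e^{2\eps})\le A+C\eps$, the right-hand side is at most $C(n\ln n)^A$.
\end{proof}

\section{Extremal markets}\label{sec:lower}

We finally show that neither exponent in Theorem~\ref{thm:upper} can be lowered, even for the position in a single name.

Consider a time-dependent market with one regime, in which all names have $\mu_j=r+\overline\mu$ and $\sigma_j=\underline\sigma$. The names in $[k]:=\{1,\dots,k\}$ are \emph{leaders}, and the others are \emph{followers}. Let $S\subset[k]$ be the set of leaders that have defaulted. Surviving leaders have a common intensity $\lambda(t,S)\in\{\lo,\hi\}$, to be chosen later. Followers have intensity $\lo$ while $S\ne[k]$, and $\hi$ afterwards. Define
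\[
g(\lambda):=F(\overline\mu+\lambda,\lambda)-\lambda=\min_{x<1}\Big\{\frac{a\gamma}2\underline\sigma^2x^2-a\overline\mu x+\lambda\big((1-x)^{-a}-1-ax\big)\Big\}.
\]
The minimizer is nonzero, so $g$ is strictly increasing. Put
\[
\Delta:=\beta^{-1}\big(g(\hi)-g(\lo)\big)>0,\qquad\Theta:=\Delta n,\qquad\chi:=\beta^{-1}c_1\lo^{1/\beta}.
\]
Let $u(t,S)$ be the value, for the unit prior, when all followers are alive, and let $U(t,S):=(u(t,S)/u(t,[k]))^{1/\beta}$.

\begin{lemma}\label{lem:linear}
For each $\eps\in(0,1/2]$ there are $T\in(0,1]$ and $\delta_0>0$, independent of $n$ and of $\lambda(\cdot,\cdot)$, with the following property. If $k\le\delta_0n$, then for a.e.\ $t$,
\begin{equation}\label{eq:linear}
-U'(t,S)=\sum_{j\in[k]\setminus S}\chi_j(t,S)\,U(t,S\cup\{j\})-\phi(t,S)\,U(t,S),\qquad U(T,S)=1 .
\end{equation}
Here $\chi_j(t,S)$ lies between the two numbers $e^{\pm\eps}\chi\,(\lambda(t,S)/\lo)^{1/\beta}$, $\phi(t,[k])=0$, and $|\phi(t,S)-\Theta|\le\eps\Theta$ for $S\ne[k]$.
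\end{lemma}

\begin{proof}
Use the one-regime case of Lemma~\ref{lem:ode}. Followers are non-contagious, so Lemma~\ref{lem:worth} gives $\kappa_j=\lambda_j(1+O(T))$ for them. Each follower thus contributes $g(\lambda_j)+O(T)$ to $-\partial_t\ln u$. For a leader, $\kappa_j^{1/\beta}=\lambda(t,S)^{1/\beta}U(t,S\cup\{j\})/U(t,S)$, and we apply \eqref{eq:F}. Subtracting the equation for $[k]$ from that for $S$ gives \eqref{eq:linear} with $|\phi-\Theta|\le C(k/\eps+nT)$. This is at most $\eps\Theta$ if $T$ and $\delta_0$ are small.
\end{proof}

We also need the probability that a uniform sample meets a sequence of power-law deadlines.

\begin{lemma}\label{lem:deadline}
Let $A'>1$ and $\eps>0$. Let $v_m$ be the probability that, for every $j\le m$, the $j$th smallest of $m$ independent uniform variables on $(0,1)$ is less than $(j/(m+1))^{A'}$. There is $c=c(A',\eps)>0$ such that, for all $m\ge1$,
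\[
v_m\ge c\,m^{-1}\exp\{-m(A'-1-\ln A'+\eps)\}.
\]
\end{lemma}

\begin{proof}
Let $\xi_1,\dots,\xi_m$ be independent uniforms, and let $E$ be the event that $\xi_{(j)}<j/(m+1)$ for all $j$. The $m+1$ spacings are exchangeable. By the cycle lemma, almost surely exactly one of their cyclic shifts realizes $E$. So $\Px(E)=1/(m+1)$.

The substitution $x\mapsto x^{A'}$ gives $v_m=\Ex[\idc_E\prod_jA'\xi_j^{A'-1}]$. Outside an event of exponentially small probability, $\sum_j\ln(1/\xi_j)\le m(1+\eps/A')$, and then the product is at least $\exp\{-m(A'-1-\ln A'+\eps)\}$. This proves the bound for large $m$. For the remaining $m$ it suffices that $v_m>0$.
\end{proof}

Fix $\theta$ and the constants in ({\bf H}). Let ${\sf M}_n$ be the supremum of $|\Pi_i(t,p,z)|$ over all markets with $n$ names that satisfy ({\bf H}), all horizons, all $(t,p,z)$ with $t<T$, and all $i\in\cN(z)$. Let ${\sf M}_n(q)$ be the same supremum over markets with $\bar q\le q$.

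\begin{theorem}\label{thm:lower}
\begin{itemize}
\item[(a)] For every $q\in[0,\infty)$ and all large $n$, we have $c\sqrt n\le{\sf M}_n(q)\le C\sqrt{n+q}$.
\item[(b)] For every $A'\in(1,A)$ there is $c'>0$ such that, for all large $n$, some market with $n$ names and finitely many regimes satisfies {\rm({\bf H})} and has an initial optimal position $\Pi_1\le-c'n^{A'/2}$. Consequently,
\[
\lim_{n\to\infty}\frac{\ln{\sf M}_n}{\ln n}=\frac A2 .
\]
\end{itemize}
\end{theorem}

\begin{proof}
The upper bounds follow from Theorem~\ref{thm:upper}. For the lower bounds, note that by \eqref{eq:Psibound}, at time $0$ with all names alive,
\begin{equation}\label{eq:ratio}
-\Pi_1\ge c\,\big(U(0,\{1\})/U(0,\emptyset)\big)^{1/2}-C .
\end{equation}

(a) Take $k=1$, $\lambda\equiv\lo$ and $\eps=1/2$. This is a market with $\bar q=0$. We have $U(\cdot,\{1\})=1$, and \eqref{eq:linear} gives $U(0,\emptyset)\le e^{-\Theta T/2}+2e\chi/\Theta\le C/n$. Now apply \eqref{eq:ratio}.

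(b) Constants may now depend on $A'$. Choose $\eps\in(0,1/2]$ with $8\eps\le\ln\varrho-(A'-1-\ln A')$. By Lemma~\ref{lem:deadline},
\begin{equation}\label{eq:gain}
\varrho^mv_m\ge c\,m^{-1}e^{7\eps m}.
\end{equation}
Take $T$ and $\delta_0$ from Lemma~\ref{lem:linear}. Let $k:=\lfloor\delta n\rfloor$, where the small constant $\delta<\min\{\delta_0,\Delta T\}$ is fixed in Step 3. Define deadlines and leader intensities by
\[
s_j:=\frac k\Theta\Big(\frac j{k+1}\Big)^{A'}\quad(1\le j\le k+1),\qquad
\lambda(t,S):=\begin{cases}\hi,&1\in S\text{ and }t<s_{|S|+1},\\ \lo,&\text{otherwise.}\end{cases}
\]
Note that $\Theta s_j\le j$ and $s_{k+1}<T$.

A \emph{scenario} is a set of leaders together with their default times in $(0,T)$. Its \emph{weight} is the product of the rates $\chi_j$ at these defaults, multiplied by $\exp\{-\int_0^T\phi\,dt\}$ along the resulting path of $S$. By variation of constants in \eqref{eq:linear}, $\cZ:=U(0,\emptyset)$ is the total weight, where default times are integrated against Lebesgue measure. Call a default \emph{boosted} if the leaders' intensity is $\hi$ when it occurs. Let $\iota$ be the rank of the first boosted default, with $\iota=\infty$ if there is none. We show that scenarios with bounded $\iota$ carry at least half of the weight.

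\emph{Step 1: the weight of meeting the deadlines.} Let $S\ni1$ have $m$ elements, and let $t\le s_{m+1}$. Consider the ways in which exactly the names of $S$ default during $(0,t)$. Suppose that name $1$ comes first, and that the $j$th default precedes $t(j/(m+1))^{A'}$ for every $j\le m$. This time is at most $s_j$, so every default except the first is boosted. These time vectors have volume $t^mv_m/m$. By \eqref{eq:gain}, the weight they collect on $(0,t)$ is at least
\begin{equation}\label{eq:ontime}
(e^{-\eps}\chi t)^m\varrho^{m-1}\frac{v_m}m\,e^{-(1+\eps)\Theta t}\ge c\,m^{-2}(\chi t)^me^{6\eps m-(1+\eps)\Theta t}.
\end{equation}
Taking $m=k$ and $t=k/\Theta$ gives
\begin{equation}\label{eq:Zlow}
\cZ\ge c\,k^{-2}\Big(\frac{\chi k}{e\Theta}\Big)^ke^{5\eps k}.
\end{equation}

\emph{Step 2: scenarios with $\iota=m+1$, where $1\le m<k$.} Fix the set $S$ of the first $m$ defaulting names, and fix all later defaults with their times. Let $t$ be the time of default number $m+1$. It is boosted, so $1\in S$ and $t<s_{m+1}$. The weight collected on $[t,T]$ does not depend on the times of the first $m$ defaults. The choices of those times with no boost collect at most $(\chi t)^me^{\eps m-(1-\eps)\Theta t}$ on $(0,t)$. Compare this with \eqref{eq:ontime}, use $\Theta t\le m+1$, and integrate over the fixed data. The scenarios with $\iota=m+1$ are seen to have weight at most $Cm^2e^{-3\eps m}\cZ$.

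\emph{Step 3: scenarios with $\iota=\infty$.} Those in which all leaders default have weight at most
\[
(e^\eps\chi)^k\int_{(0,\infty)^k}e^{-(1-\eps)\Theta\max_jt_j}\,dt=\frac{(e^\eps\chi)^kk!}{((1-\eps)\Theta)^k}\le ek\Big(\frac{\chi k}{e\Theta}\Big)^ke^{3\eps k}.
\]
By \eqref{eq:Zlow}, this is $o(\cZ)$ as $n\to\infty$. Those in which some leader survives have weight at most $(1+e^\eps\varrho\chi T)^ke^{-\Theta T/2}$. By \eqref{eq:Zlow}, this is at most $Ck^2(C_0/\delta)^{\delta n}e^{-\Delta Tn/2}\cZ$ for large $n$, with $C_0$ independent of $\delta$. We fix $\delta$ so small that $\delta\ln(C_0/\delta)<\Delta T/2$. This weight is then also $o(\cZ)$.

\emph{Step 4: conclusion.} By Steps 2 and 3 there is an integer $m_0$, independent of $n$, such that for large $n$ the scenarios with $\iota\le m_0$ have weight at least $\cZ/2$. In each of them, $\tau_1<s_{m_0}$ and fewer than $m_0$ defaults precede $\tau_1$.

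Compare such a scenario with the one that starts from $S=\{1\}$ and has the same default times for the other leaders. The two paths agree from $\tau_1$ on. Before $\tau_1$ neither has reached $[k]$, provided $k>m_0$. Their weights therefore differ only through
\begin{itemize}
\item the rate of name $1$, which is at most $e^\eps\chi$;
\item fewer than $m_0$ other rates, each changed by a factor of at most $\varrho e^{2\eps}$;
\item the integral of $\phi$, which changes by at most $2\eps\Theta s_{m_0}\le2\eps m_0$.
\end{itemize}
The first weight is thus at most $C$ times the second. Integrating over $\tau_1\in(0,s_{m_0})$ and over the other defaults gives
\[
\tfrac12U(0,\emptyset)\le Cs_{m_0}U(0,\{1\})\le Cn^{-A'}U(0,\{1\}).
\]
By \eqref{eq:ratio}, $-\Pi_1\ge cn^{A'/2}$ for large $n$. Lemma~\ref{lem:clock} transfers this, with $c/2$ in place of $c$, to a market with finitely many regimes.
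\end{proof}

\begin{remark}
In the markets of part (b) the regime serves only as a clock. Theorem~\ref{thm:upper} shows that no other hidden chain gives a larger exponent, and that a position of order $n^{A'/2}$ requires switching rates of order at least $n^{A'}$. One countable chain with unbounded generator, namely the disjoint union of the clocks, serves for all $n$. We have not determined the factor $n^{o(1)}$ in ${\sf M}_n$. In particular, we do not know whether the logarithm in Theorem~\ref{thm:upper} is needed.
\end{remark}

\appendix
\section{Proofs of auxiliary results}\label{app}

\begin{proof}[Proof of Proposition~\ref{prop:opt}]
Fix $R\ge2$. We first restrict all weights to $[-R,1-1/R]$, and denote the resulting value by $V^R$. In Steps 1--3, $G$, $\hat p$, $\hat b_j$ and $\kappa_j$ are formed from $V^R$.

\emph{Step 1: the constrained problem.} The running suprema of $X$, $X^{-1}$ and $L$ have moments of all orders, uniformly in the constrained strategy and in the initial regime. So the $J_k$ are uniformly bounded, and $V^R$ is Lipschitz in $p$. After a shift of the time origin, changing $t$ only changes the length of the horizon and moves finitely many break points. The same moment bounds then show that $J_k(\pi)$ is continuous in $t$, uniformly in $k$ and $\pi$. Hence $V^R$ is continuous.

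Next,
\begin{equation}\label{eq:markov}
V^R(s,p_s,H(s))=\operatorname*{ess\,inf}_\pi\Ex^*\big[\bar L\,(X(T)/X(s))^{-a}\,\big|\,\FM_s\big].
\end{equation}
Indeed, given $\FM_s$, the future part of a strategy is a strategy for the problem restarted at $(s,p_s,H(s))$. Conversely, $\ell^1$ is separable and the costs are uniformly Lipschitz in the prior. So countably many strategies approach the infimum for every prior, and these can be pasted at time $s$.

Let $\Upsilon_j(s):=H_j(s)-\int_t^s(1-H_j)\,du$. By \cite[Lemma 3.3]{BLY}, every square-integrable $(\Px^*,\FxM)$-martingale with bounded jumps is a constant plus stochastic integrals with respect to the $B_j^\tau$ and $\Upsilon_j$. By density this extends to all square-integrable martingales. BSDEs with a Lipschitz driver and a square-integrable terminal value therefore have unique square-integrable solutions; see \cite{CFS}. We apply this to
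\[
dG=-\sum_j\min_{-R\le x\le1-1/R}g_j(x)\,ds+\sum_j\zeta_j\,dB_j^\tau+\sum_j\eta_j\,d\Upsilon_j,\qquad G_T=\bar L,
\]
where
\[
g_j(x):=(1-H_j)\Big\{\frac{a\gamma}2\sigma_j^2x^2G_--a\sigma_jx\zeta_j+\big((1-x)^{-a}-1\big)(G_-+\eta_j)\Big\}.
\]
By It\^o's formula, $GX^{-a}$ is a martingale plus $\int X^{-a}\sum_j(g_j(\pi_j)-\min g_j)\,ds$. Hence $G_s$ equals the right-hand side of \eqref{eq:markov}, and a predictable choice $\pi^*$ of minimizers is optimal. Let $X^*$ be its wealth.

\emph{Step 2: proof of \eqref{eq:sand} for $V^R$.} Start $I$ from the measure $p$, and let $\hat\Px$ have density $L_TX^*(T)^{-a}/V^R(t,p,z)$ with respect to $\Px^*$. Under $\hat\Px$ the law of $I(t)$ is $\hat p$. For a constrained strategy, put $\xi:=X(T)/X^*(T)$. The constrained wealth processes form a convex set. Differentiating the cost along the segment from $X^*$ to $X$ thus gives $\hat\Ex[\xi]\le1$.

The cost of $X$ under the prior $fp$ is $V^R(t,p,z)\,\hat\Ex[f(I(t))\xi^{-a}]$. The choice $\xi=1$ gives the upper bound in \eqref{eq:sand}. The lower bound follows from H\"older's inequality:
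\[
\hat p(f^\alpha)\le\hat\Ex[f(I(t))\xi^{-a}]^\alpha\,\hat\Ex[\xi]^{1-\alpha}.
\]
So \eqref{eq:logsand} holds for $V^R$. In particular, $\hat p$ is determined by $V^R$, and $\hat p(f)$ is continuous in $(t,p)$ for bounded $f$.

\emph{Step 3: identification of $\eta$ and $\zeta$.} By dominated convergence, $s\mapsto p_s$ is c\`adl\`ag in $\ell^1$, and at $\tau_j$ it is multiplied by $\lambda_j(\tau_j,\cdot,H(\tau_j-))$. So $G$ and $V^R(\cdot,p_\cdot,H)$ are indistinguishable. Comparing their jumps gives $G_-+\eta_j=\kappa_jG_-$ almost everywhere before $\tau_j$.

We claim that, for every starting point $(t,p,z)$ and $j\in\cN(z)$,
\begin{equation}\label{eq:zeta}
\lim_{h\downarrow0}h^{-1}\Ex^*\big[G_{t+h}B_j^\tau(t+h)\big]=V^R(t,p,z)\,\hat b_j/\sigma_j .
\end{equation}
Let $\Omega_h$ be the event of no default in $(t,t+h]$, and put $f_h:=\sum_{l\in\cN(z)}\sigma_l^{-1}b_l(t,\cdot,z)B_l(t+h)$. The coefficient processes are bounded and right-continuous at $t$. Hence $\idc_{\Omega_h}(L_{t+h}-e^{f_h(I(t+h))})$ is $o(\sqrt h)$ in $L^2$, and so is $\idc_{\Omega_h}\|p_{t+h}-e^{f_h}\cdot pP_h\|_1$. The event $\Omega_h^c$ has probability $O(h)$ and, by H\"older's inequality, contributes $o(h)$ to the expectation.

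As $V^R$ is Lipschitz, we may therefore replace the integrand in \eqref{eq:zeta} by $V^R(t+h,e^{f_h}\cdot pP_h,z)B_j(t+h)$. Let $\hat p^h$ be the tilted prior at $(t+h,pP_h,z)$. By \eqref{eq:logsand}, the first factor is $V^R(t+h,pP_h,z)(1+\hat p^h(f_h))$, up to an error that is $O(h)$ in $L^2$. The continuity found in Step 2 now gives \eqref{eq:zeta}.

On the other hand, by the BSDE and Lebesgue's differentiation theorem, for almost every $s$,
\[
h^{-1}\Ex^*\big[G_{s+h}\big(B_j^\tau(s+h)-B_j^\tau(s)\big)\,\big|\,\FM_s\big]\longrightarrow(1-H_j(s))\zeta_j(s)\quad\text{in }L^1 .
\]
Applying \eqref{eq:zeta} at $(s,p_s,H(s))$ shows that $\sigma_j\zeta_j=\hat b_jG_-$ almost everywhere before $\tau_j$.

\emph{Step 4: removal of the constraint.} We have $V\le V^R\le|p|$. By Lemma~\ref{lem:dual}, $\lo e^{-Cn}\le\kappa_j\le\hi e^{Cn}$, while $|\hat b_j|\le\overline\mu+\hi$. These bounds do not involve $R$. Choose $R$ so large that every $\Psi_j$ maps this compact set into $[-R,1-1/R]$. By Step 3, before $\tau_j$ we then have $\pi_j^*=\Psi_j(\hat b_j,\kappa_j)$ and $\min g_j=G_-(F_j(\hat b_j,\kappa_j)-\kappa_j)$.

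Set $\ell_j:=\kappa_j(1-\pi_j^*)^{-\gamma}=\hat b_j-\gamma\sigma_j^2\pi_j^*$ up to $\tau_j$, and $\ell_j:=1$ afterwards. The positive local martingales $G(X^*)^{-a}/G_t$ and $X^*Y^\ell$ both start from $1$. Their stochastic logarithms have the same $dB_j^\tau$-coefficient, namely $\hat b_j/\sigma_j-a\sigma_j\pi_j^*$. At $\tau_j$ both are multiplied by $\kappa_j(1-\pi_j^*)^{-a}$. So they coincide, and $\bar L=G_tX^*(T)^\gamma Y_T^\ell$. It follows that
\[
\Ex^*\big[\bar L^\alpha(Y_T^\ell)^{1-\alpha}\big]=G_t^\alpha\,\Ex^*\big[X^*(T)Y_T^\ell\big]=V^R(t,p,z)^\alpha .
\]
By \eqref{eq:dual}, $V=V^R$. This proves (a)--(d) and the continuity of $V$.

By strict convexity, any optimal wealth $X$ satisfies $X(T)=X^*(T)$. The supermartingale $XY^\ell$ then has constant expectation, so $X=X^*$. This proves uniqueness.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:clock}]
Let $\mathcal C_m$ be an independent Poisson process of rate $m$, started at $0$ and stopped at level $\lceil mT\rceil$. Take $(I,\mathcal C_m)$ as the hidden regime, and evaluate the given coefficients at time $(\mathcal C_m/m)\wedge T$. This defines a market with finitely many regimes.

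At each time that is not a break point, the old and new coefficients agree with probability tending to one. So the densities $L_T$ converge in probability and, by the moment bounds, in $L^2$. By Proposition~\ref{prop:opt}, all the optimal strategies take values in one compact set, and over such strategies $X(T)^{-a}$ is bounded in $L^2$. Hence the values at $(0,p'\otimes\delta_0,z')$ converge to $V(0,p',z')$ for all $p'$ and $z'$. Therefore $\kappa_j$ converges, and so does $\hat b_j$ by \eqref{eq:logsand}.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:race}]
Number the regimes $k=1,2,\dots$, and put $\delta:=T-T_0$. Take $\sigma=1$, a constant intensity $\eta>0$, and $b(t,k):=-k\Lambda\idc_{\{t\ge T_0\}}$ with $\Lambda>0$. Let
\[
d_k:=\exp\{-(1-\alpha)k^2\Lambda^2\delta/2\},\qquad\pi^{(k)}(t):=\alpha\,b(t,k)\le0 .
\]
As $\eta\to0$, the probability of default vanishes, and a Gaussian computation gives $J_k(\pi^{(k)})\to d_k$.

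The events $E_k:=\{\tau>T,\ |B(T)-B(T_0)+\alpha k\Lambda\delta|<\alpha\Lambda\delta/2\}$ are disjoint. Let $L^{(k)}$ be the density $L_T$ in regime $k$. Using \eqref{eq:dual} with $\ell\equiv\eta$, and $\bar L\ge p_kL^{(k)}$ on $E_k$, we get
\[
V(0,p,0)^\alpha\ge\sum_kp_k^\alpha\,\Ex^*\big[(L^{(k)})^\alpha(Y_T^\ell)^{1-\alpha};E_k\big].
\]
By \eqref{eq:hell}, the $k$th expectation tends to $d_k^\alpha\,\Px(|\xi|<\alpha\Lambda\sqrt\delta/2)$ as $\eta\to0$, where $\xi$ is standard normal. It remains to choose $\Lambda$ large and then $\eta$ small.
\end{proof}

\end{document}
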